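# Large-Sample Nonconvex Vertical Federated Learning with a Fixed Number of Clients Takes $\Theta(d_h/\alpha^3)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits vertical federated learning (VFL) needs to reach $\mathbb E\|\nabla f\|^2\le\alpha^2$. We consider smooth, Lipschitz, nonconvex split models with bounded embeddings, weight decay and unrestricted parameter dimension. For a fixed number of clients, embedding dimension $d_h\ge6$, small $\alpha$ and at least $C\alpha^{-3}$ samples, the optimal expected cost is $\Theta(d_h/\alpha^3)$ bits, with no logarithmic factor. The lower bound holds for every randomized interactive protocol, with unlimited local computation and memory. We also show that feature privacy is exponentially more expensive. With two or more clients, each differentially private ($\epsilon\le1$, $\delta\le1/N$) against the coalition of all other parties, $(c/\alpha)^{d_h}$ bits are necessary, however large the sample size $N$ is.

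## Introduction

In VFL, clients send per-sample embeddings to a server, and the server sends gradient information back. VFL-CZOFO [1] compresses both directions and uses zeroth-order estimates at the connection layer. Its rate is $\mathcal O(d_h/\sqrt T)$ when the compression errors vanish as $\mathcal O(1/\sqrt T)$. This guarantee asks for order $d_h^2\alpha^{-4}$ rounds, each of which uploads an embedding. Two questions remain. What is the least communication with which any method can train such a model? Can that efficiency be kept when the features are formally protected against collusion?

**Contributions.** All results are under Assumptions B.1–B.4, with $M$ clients.

1. **An optimal protocol (Theorem D.2).** For every sample size and parameter dimension, $\mathcal O(Md_h/\alpha^3)$ expected bits suffice. No per-sample table is stored.
2. **A matching lower bound for fixed $M$ (Theorem E.1).** If $d_h\ge6$, $\alpha$ is small and $N\ge C\alpha^{-3}$, every protocol needs $\Omega(d_h/\alpha^3)$ bits. Zeroth-order feedback, error feedback, cached embeddings and local training therefore cannot improve the worst-case order. The hard instance has weight decay of order $\alpha$ and parameter dimension exponential in $1/\alpha$.
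3. **The cost of feature privacy (Theorem C.4).** For $M\ge2$, small $\alpha$ and $N$ above an absolute constant, information-theoretic privacy against collusion requires $(c/\alpha)^{d_h}$ bits.

**Compressed VFL.** C-VFL [2] has rate $\mathcal O(1/\sqrt T)$ under vanishing compression error. EF-VFL [3] and AQ-SGD [4] avoid that condition by storing an embedding for each sample. The $\mathcal O(1/T)$ rate of [3] uses batches of order $\alpha^{-2}$. Our protocol combines randomized multilevel estimation [11], applied to gradient compressors in [12], with nested variance reduction [13, 14] on a binary schedule as in [15].

**Lower bounds.** The nonconvex compression bounds of [5, 6] concern horizontal learning and restricted classes of algorithms. The unrestricted bit bounds of [7, 8, 9] concern global minimization or the estimation of correlations. The exponent $3$ is known for oracle calls under mean-squared smoothness [10]. That result does not bound communication, because a party in VFL sees all its data and may send any function of it.

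Our lower bound hides a path in a tree, in the tradition of local search lower bounds [17, 18]. Its two-path comparison is inspired by critical block sensitivity [19]. Lemma C.3 builds on the tensorization of [8, 16]. The main new step is a smooth landscape whose only near-stationary points reveal the whole path, and which two parties realize through embeddings of constant dimension. We then show that each bit of the path costs $\Omega(d_h/\alpha^2)$ bits on average.

**Privacy.** Lower bounds for two-party differential privacy begin with [20], and [21] gives sample-size rates for vertical linear regression. The intrinsic privacy of zeroth-order estimates is studied in [22, 23]. The formal privacy claim of [1] concerns the server's replies, whereas Theorem C.4 concerns the clients' features.

## A Notation Table

| Symbol | Meaning |
|---|---|
| $w=[w_0,\dots,w_M]$ | Parameters of the server ($m=0$) and the clients |
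| $h_{m,i}(w_m)\in\mathbb R^{d_h}$ | Embedding of sample $i$, a function known to client $m$ |
| $\Phi_i(w)\in\mathbb R^D$, $D=Md_h$ | Concatenated embeddings |
| $F_i(w_0,\Phi)$ | Top model and loss of sample $i$, known to the server |
| $f_i(w)=F_i(w_0,\Phi_i(w))$ | Sample loss, with average $\bar f=\frac1N\sum_if_i$ |
| $f=\bar f+\frac\lambda2\lVert w\rVert^2$ | Objective, with public $\lambda\in[0,1]$ |
| $\Pi$ | Public randomness together with all transmitted bits |
| $\rho_s$ | A fixed smooth cutoff, equal to $1$ on $[0,s]$ and $0$ on $[s+1,\infty)$ |
| $c,C,c_1,C_0,\dots$ | Positive absolute constants |

Norms are Euclidean or spectral. Information is measured in nats.

## B Assumptions

Assumptions B.1–B.3 are normalized counterparts of the conditions in [1]. Assumption B.4 gives the quantizer a range.

**Assumption B.1. Bounded Gap:** $f(0)-\inf f\le1$.

**Assumption B.2. Smooth Top Model:** $\|\nabla F_i\|\le1$ everywhere, and $\nabla F_i$ is $1$-Lipschitz.

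**Assumption B.3. Smooth Local Models:** The Jacobian of each $h_{m,i}$ has norm at most $1$ and is $1$-Lipschitz.

**Assumption B.4. Bounded Embeddings:** $\|\Phi_i(w)\|\le1$.

By the chain rule, $\|\nabla f_i\|\le1$, each $f_i$ is $2$-smooth, and $f$ is $3$-smooth.

**Definition B.5. Protocol.** The parties exchange bits using public and private randomness and unlimited computation. The public randomness and the earlier bits determine who speaks next and when the exchange ends. Each party then outputs its own block of $\hat w$. The *cost* is the largest expected number of bits over all inputs satisfying B.1–B.4. The protocol is *$\alpha$-accurate* if $\mathbb E\|\nabla f(\hat w)\|^2\le\alpha^2$ on all these inputs.

We use two standard facts. The likelihood of $\Pi$ is a product of one factor for each party. For a protocol of cost $B$, the entropy of the bits given the public randomness is at most $B$.

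## C Security Analysis

### C.1 Threat Model

**Definition C.1. Feature Privacy under Collusion.** A protocol is $(\epsilon,\delta)$-private if, whenever two inputs differ in a single function $h_{m,i}$, their transcripts satisfy $\Pr[\Pi\in S]\le e^\epsilon\Pr[\Pi'\in S]+\delta$ for all events $S$.

This is a formal version of the "honest-but-colluded" model of [1]. If all parties except one client collude, they see every message.

### C.2 Lemmas

These lemmas are used again in Section E. For $n\ge0$ and $x,y\in\mathcal X=\{0,1\}^{n+1}$, let
$$g(x,y)=(-1)^{x_0+y_0+\sum_{s=1}^nx_sy_s}.$$
Let $P_0$ be uniform on $\mathcal X^2$, and let $P_b=(1+bg)P_0$. Then $P_b$ has uniform marginals and $\mathbb E_{P_b}g=b$. We call $b$ the *bias*. The operator $(g\phi)(x)=\mathbb E_y\,g(x,y)\phi(y)$ annihilates constants. By orthogonality of characters, its $L^2$ norm is $2^{-n/2}$.

**Lemma C.2. One Pair.** *Let $(X,Y)\sim P_b$ with $|b|\le\frac12$. Let $O$ be the output of a channel whose likelihood is a function of $(o,x)$ times a function of $(o,y)$. Then*
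$$\Delta:=I(X;Y)-I(X;Y\mid O)\le b^2\big(\kappa\,I(X,Y;O)+\delta'\big)\tag{1}$$
*with $(\kappa,\delta')=(C_0/(n+1),0)$. If the channel is $(1,\delta)$-differentially private in each argument, (1) also holds with $(\kappa,\delta')=(C_02^{-n},12\delta)$.*

*Proof:* Write $\mathsf D_Z$ for the KL divergence of the law of $Z$ under $P_b$ from its law under $P_0$. Write $\mathbb E_0$ for expectation under $P_0$. Then
$$\Delta\overset{1)}=\mathsf D_{OX}+\mathsf D_{OY}-\mathsf D_O\overset{2)}\le b^2\,\mathbb E_0\big[\mathbb E_0[g\mid O,X]^2+\mathbb E_0[g\mid O,Y]^2\big].$$
For 1), $X$ and $Y$ are independent given $O$ under $P_0$. Hence $I(X;Y\mid O)=\mathsf D_{OXY}+\mathsf D_O-\mathsf D_{OX}-\mathsf D_{OY}$, and $\mathsf D_{OXY}=I(X;Y)$. For 2), bound KL by $\chi^2$ and note that the likelihood ratio of $(O,X)$ is $1+b\,\mathbb E_0[g\mid O,X]$.

Fix $O$. Let $p,q$ be the posterior densities of $X,Y$ under $P_0$, relative to the uniform law. Let $\varphi(t)=t\ln t-t+1$ and $A\ge e^2$. With uniform averages, put $d_p=\mathbb E\varphi(p)$ and $m_p=\mathbb E[p\mathbf 1_{p>A}]$, and likewise for $q$.

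Split $q-1$ according to whether $q\le A$. The first part has squared $L^2$ norm at most $2Ad_q$, because $\varphi''\ge1/A$ on $(0,A]$. The second has $L^1$ norm at most $m_q\le1$. Since $gq=g(q-1)$ and $|gq|\le1$,
$$\mathbb E[p\,(gq)^2]\le m_p+2m_q+4A^22^{-n}d_q.$$
The quantity $\mathbb E_0[d_p+d_q]$ is the mutual information between $(X,Y)$ and $O$ under $P_0$. It is at most the $P_0$-average divergence of the channel from the law of $O$ under $P_b$. As $P_0\le2P_b$, it is at most $2I(X,Y;O)$. Adding the symmetric bound gives
$$\Delta\le b^2\big(3\,\mathbb E_0[m_p+m_q]+8A^22^{-n}I(X,Y;O)\big).$$

For the first claim, take $A=e^22^{n/4}$ and use $m_p\le d_p/(\ln A-1)$.

For the second, take $A=e^2$ and let $S_x$ be the set of outputs with $p(x)>A$. Under $P_0$, privacy gives
$$\Pr[S_x\mid x]\le e\Pr[S_x]+\delta\le e^{-1}\Pr[S_x\mid x]+\delta.$$
Thus $\mathbb E_0m_p=\mathbb E_x\Pr[S_x\mid x]\le2\delta$, and the same holds for $m_q$. ■

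From now on, $b_*=\min\{1/20,(2C_0)^{-1/2}\}$.

Suppose that two parties hold the two halves of independent pairs $(X_e,Y_e)\sim P_{b_e}$ and run a protocol of cost $B$. Divide the pairs into groups, each linearly ordered. For $e$ in a group $\mathcal G$, let $Z_{\mathcal G}$ denote all inputs outside $\mathcal G$, and define
$$\iota_e=I(X_e;\Pi\mid X_{\mathcal G,<e},Y_{\mathcal G},Z_{\mathcal G})+I(Y_e;\Pi\mid Y_{\mathcal G,>e},X_{\mathcal G},Z_{\mathcal G}).$$
By the chain rule,
$$\sum_{e\in\mathcal G}\iota_e\le2B.\tag{2}$$

**Lemma C.3. Resetting Biases.** *Let $S$ meet each group in an interval, and let $|b_e|\le b_*$ on $S$. Let $\mathbf Q$ be obtained from the input law $\mathbf P$ by resetting the biases in $S$ to zero. Then*
$$\mathrm{KL}(\mathbf P_\Pi\|\mathbf Q_\Pi)\le2\sum_{e\in S}b_e^2(\kappa\iota_e+\delta').$$
*The first choice of $(\kappa,\delta')$ in Lemma C.2 is always allowed. The second is allowed if $\Pi$ is $(1,\delta)$-differentially private in each $X_e$ and each $Y_e$.*

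*Proof:* Let $W$ contain one variable from every pair outside $S$. It contains $X_e$ if $e$ precedes the interval in its group or that interval is empty, and $Y_e$ otherwise. Given $W$, the remaining variables outside $S$ act as private randomness. So under $\mathbf Q$, $X_S$ and $Y_S$ are independent given $(\Pi,W)$.

Order $S$ compatibly with the groups, and put $W_e=(W,X_{S,<e},Y_{S,>e})$. Then
$$\mathrm{KL}(\mathbf P_\Pi\|\mathbf Q_\Pi)\overset{1)}\le I(X_S;Y_S)-I(X_S;Y_S\mid\Pi,W)\overset{2)}\le\sum_{e\in S}\Delta_e,$$
where $\Delta_e=I(X_e;Y_e)-I(X_e;Y_e\mid\Pi,W_e)$. For 1), the divergence of $(\Pi,W,X_S,Y_S)$ equals $I(X_S;Y_S)$. Its conditional part given $(\Pi,W)$ is a divergence from a product law, so it is at least the conditional mutual information. For 2), expand the conditional information with $X$ in increasing order and $Y$ in decreasing order, and keep the diagonal terms.

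The variable $W_e$ is independent of $(X_e,Y_e)$ and contains one member of every other pair. Hence Lemma C.2 applies to $O=(\Pi,W_e)$. Moreover,
$$I(X_e,Y_e;O)=I(X_e;\Pi\mid Y_e,W_e)+I(Y_e;\Pi\mid X_e,W_e)+\Delta_e\le\iota_e+\Delta_e.$$
Indeed, within the group of $e$, $W_e$ consists exactly of $X_{<e}$ and $Y_{>e}$. Conditioning on further inputs, all independent of the pair, can only increase these two terms. Substitute in (1) and use $\kappa b_e^2\le\frac12$. ■

### C.3 Communication Cost of Feature Privacy

**Theorem C.4.** *Let $M\ge2$, $d_h\ge1$, $\alpha\le c$, $N\ge C$, $\epsilon\le1$ and $\delta\le1/N$, and let the server have one parameter. Under B.1–B.4 with $\lambda=1$, every $(\epsilon,\delta)$-private $\alpha$-accurate protocol has cost at least $(c/\alpha)^{d_h}$.*

*Proof:* Let $r\le1/20$. By volume, the ball of radius $\frac12$ in $\mathbb R^{d_h}$ contains at least $(10r)^{-d_h}$ points at mutual distance at least $5r$. Index $2^{n+1}$ of them as $z(x)$, $x\in\mathcal X$, with $n$ maximal. All samples use the public top model
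$$F=-c_1r^2\sin(w_0/r)\sum_{x,y}g(x,y)\,\rho_1\Big(\frac{\|h_1-z(x)\|}r\Big)\rho_1\Big(\frac{\|h_2-z(y)\|}r\Big).$$
The summands have disjoint supports, so B.2 holds for a small absolute $c_1\le\frac12$. Set $h_{1,i}\equiv z(X_i)$ and $h_{2,i}\equiv z(Y_i)$, and set all other embeddings to zero. The remaining assumptions then hold. With $\hat g=\frac1N\sum_ig(X_i,Y_i)$,
$$\partial_{w_0}f=w_0-c_1r\hat g\cos(w_0/r).$$

Choose $r$ so that $5\alpha=c_1rb_*/8$. If $|\partial_{w_0}f|\le5\alpha$, then $|w_0|\le r$ and the cosine is at least $\frac12$. If also $|\hat g|\ge b_*/2$, then $w_0$ has the sign of $\hat g$.

Draw all pairs with bias $b_*$, or all with bias $-b_*$. By the Markov and Hoeffding inequalities, the sign of $\hat w_0$ identifies the bias with probability at least $0.9$. Append this sign to $\Pi$. This is post-processing, since the server has no private input.

One of the two transcript laws is at total variation distance at least $0.4$ from the law under bias zero. Pinsker's inequality, Lemma C.3 with one group, and (2) give
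$$0.32\le24b_*^2N\delta+4C_0b_*^22^{-n}(B+1)\le0.06+2^{1-n}(B+1).$$
Thus $B+1\ge(10r)^{-d_h}/32$, where $r$ is a constant multiple of $\alpha$. ■

## D Convergence Analysis

### D.1 Removing the Compression Bias

Rounding an embedding generally biases the gradient, because $\nabla F_i$ is nonlinear. The following exchange removes the bias.

**Procedure $\mathsf E(i,w,r)$, for $0<r\le1$.** Let $\Phi^{(k)}$ be $\Phi_i(w)$ with each coordinate rounded to the nearest multiple of $r2^{-k}/\sqrt D$. Put $G_k=\nabla F_i(w_0,\Phi^{(k)})$.

1. Draw a public integer $k\ge1$ with probability $2^{-k}$.
2. The clients send their parts of $\Phi^{(0)},\Phi^{(k-1)},\Phi^{(k)}$.
3. The server forms $\xi=G_0+2^k(G_k-G_{k-1})$ and keeps its own block. It rounds each other coordinate, without bias, to an adjacent multiple of $r/\sqrt D$ and returns it to its client.
4. Each client multiplies the reply by its transposed Jacobian.

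**Lemma D.1. Compression Error.** *The concatenated result has mean $\nabla f_i(w)$ and is always within $3r$ of it. The expected cost is $\mathcal O(D\log(2/r))$ bits.*

*Proof:* By B.2, $\|G_k-\nabla F_i\|\le r2^{-k-1}$, where $\nabla F_i$ is taken at the exact embedding. The series for $\mathbb E\xi$ therefore telescopes to $\nabla F_i$, and $\|\xi-\nabla F_i\|\le\frac r2+\frac{3r}2$. The backward rounding adds a centered error of norm at most $r$. Step 4 is a linear map of norm at most $1$.

A prefix code represents $a\in\mathbb Z^D$ in $\mathcal O(\sum_s\log(2+|a_s|))$ bits. By concavity, this is $\mathcal O(D\log(2+\|a\|/\sqrt D))$. By B.4 and $\|\xi\|\le3$, the messages take $\mathcal O(D(k+\log(2/r)))$ bits. Finally, $\mathbb Ek=2$. ■

### D.2 The VFL Framework

Decreasing $\alpha$ by at most half, assume $\alpha=2^{-L}$ for an integer $L\ge0$. For $0\le l\le L$, set
$$r_l=2^l\alpha,\qquad n_l=288\cdot4^l(L-l+1)^2,\qquad\eta=\tfrac16,\qquad T=24/\alpha^2.$$

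**Algorithm 1.** Start at $w^0=0$. For $t=0,\dots,T-1$:

1. Let $l$, the *level* of $t$, be the largest integer at most $L$ such that $2^l$ divides $t$. Draw $n_l$ independent uniform public indices $i$.
2. If $l=L$, let $v^t$ be the average of $\mathsf E(i,w^t,r_L)$.
3. If $l<L$, let $v^t$ be $v^{t-2^l}$ plus the average of $\mathsf E(i,w^t,r_l)-\mathsf E(i,w^{t-2^l},r_l)$.
4. Set $g^t=v^t+\lambda w^t$ and $w^{t+1}=w^t-\eta g^t$.

Output $w^t$ for a uniform public $t<T$. Each call to $\mathsf E$ uses fresh randomness, and each party stores only its own blocks.

**Theorem D.2.** *Under B.1–B.4, for every $N$, every parameter dimension and every $\alpha\in(0,1]$, Algorithm 1 is $\alpha$-accurate. It uses $\mathcal O(\alpha^{-2})$ synchronous rounds and has cost $\mathcal O(Md_h/\alpha^3)$.*

### D.3 Bound the Estimation Error

Let $e^t=v^t-\nabla\bar f(w^t)$. Unrolling step 3 writes $e^t$ as a sum of batch errors, at most one from each level. They are martingale differences, so their second moments add.

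By Lemma D.1 and the $2$-smoothness of $f_i$, a batch drawn at a time $s$ of level $l<L$ has mean squared error at most
$$\frac{\mathbb E(2\|w^s-w^{s-2^l}\|+6r_l)^2}{n_l}\le\frac{8\eta^22^l\sum_{t=s-2^l}^{s-1}\mathbb E\|g^t\|^2+72r_l^2}{n_l}.$$
At level $L$, the bound is $16/n_L\le72r_L^2/n_L$.

A batch of level $l$ enters $e^t$ only for $s\le t<s+2^l$. For fixed $l$, the intervals $[s-2^l,s)$ are disjoint. Since $\sum_l4^l/n_l\le1/144$,
$$\sum_{t<T}\mathbb E\|e^t\|^2\le\frac{\eta^2}{18}\sum_{t<T}\mathbb E\|g^t\|^2+\frac{T\alpha^2}2.\tag{3}$$

### D.4 Bound the Gradient and the Communication

As $f$ is $3$-smooth and $g^t=\nabla f(w^t)+e^t$,
$$f(w^{t+1})\le f(w^t)-\frac\eta2\Big(\|\nabla f(w^t)\|^2+\frac12\|g^t\|^2-\|e^t\|^2\Big).$$
Summing, and applying B.1 and (3), gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{12}T+\frac{\alpha^2}2=\alpha^2.$$
At most $T2^{-l}$ times have level $l$. By Lemma D.1, the cost is at most
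$$CD\sum_{l\le L}T2^{-l}n_l(L-l+1)=\mathcal O\Big(DT\sum_{l\le L}2^l(L-l+1)^3\Big)=\mathcal O(D/\alpha^3).$$
This proves Theorem D.2. ■

## E Communication Lower Bound

**Theorem E.1.** *Let $M\ge1$, $d_h\ge6$, $\alpha\le c$ and $N\ge C\alpha^{-3}$. There are a parameter dimension $2^{\mathcal O(1/\alpha)}$ and a weight decay $\lambda=\Theta(\alpha)$ for which every $\alpha$-accurate protocol under B.1–B.4 has cost at least $c\,d_h/\alpha^3$. If $M\ge2$, this holds even when the server has no parameters and the $F_i$ are public and come from a list of constant size.*

We treat two clients, and explain the other cases at the end of Section E.3. Let $\sigma$ be a constant multiple of $\alpha$, fixed in that section, and put $K=\lfloor b_*/(200\sigma)\rfloor$.

### E.1 Define the Landscape

**The tree.** The root is $(\emptyset,3)$. Each binary string $s$ of length $1,\dots,K$ contributes a chain $(s,1)\to(s,2)\to(s,3)$. For $|s|<K$, the children of $(s,3)$ are $(s0,1)$ and $(s1,1)$. Write $\pi q$ for the parent of $q$. Write $q\preceq p$ if $q$ is $p$ or an ancestor of $p$.

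Each nonroot vertex $q$ has one parameter $w(q)$, and $w(\text{root})=1$ by convention. Client 2 owns the vertices $(s,2)$, and client 1 owns the rest. Let $v_p$ be the indicator vector of the nonroot vertices $q\preceq p$.

**The penalty.** Fix a nondecreasing $u$ with Lipschitz derivative such that $u=0$ on $(-\infty,0]$, $u(x)=16x^2$ on $[0,\frac18]$, and $u=1$ on $[\frac14,\infty)$. Define
$$U(w)=\sum_{q\ne\text{root}}\big[u(-w(q))+u(w(q)-1)+u(w(q))\,u(1-w(\pi q))\big]+\sum_{\text{siblings }\{q,q'\}}u(w(q))\,u(w(q')).$$
We call the third summand the *link term* of $q$. Each coordinate occurs in boundedly many terms, so $\nabla U$ is $C$-Lipschitz. Since $U\ge0=U(0)$, there is $c_2\in(0,1]$ such that $U(w)\ge\frac1{32}$ implies $\|w\|\ge c_2$.

**The regularizer.** Let $a(q)$ be the ancestor three levels above $q$, or the root if there is none. Unless it is the root, it has the same owner as $q$. With $\gamma=c_2/12$, put
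$$R(w)=\tfrac12\|w\|^2+\gamma\sum_{q\ne\text{root}}w(q)\,w(a(q)).$$
Then $\nabla R=w+\gamma(\mathsf Aw+\mathsf b)$, where $\mathsf A$ is the adjacency matrix of a graph of degree at most $3$, and $\|\mathsf b\|=\sqrt6$. Consequently,
$$\langle\nabla R(w),w\rangle\ge\tfrac12\|w\|^2\qquad\text{when }\|w\|\ge c_2.\tag{4}$$

**The hidden potential.** A string $\theta\in\{0,1\}^K$ determines the path from the root to the leaf $(\theta,3)$. Let
$$\beta_p=\beta^\theta_p=\tfrac14+8\sigma\,\#\{q\ne\text{root}:q\preceq p,\ q\preceq(\theta,3)\}.$$
The slope $s_q=\beta_q-\beta_{\pi q}$ equals $8\sigma$ on the path and $0$ elsewhere. Set $s_{\text{root}}=0$.

Fix a smooth nondecreasing $\tau$ that equals $0$ up to $\frac14$ and $1$ from $\frac34$ on. Define
$$\mu_p=\tau(w(p))-\sum_{\pi q=p}\tau(w(q)),\qquad V_p=\beta_p+(w(p)-1)s_p+\sum_{\pi q=p}w(q)s_q.$$
With $V=\sum_p\mu_pV_p$ and $\Gamma(x)=(1-16x)_+^2$, the landscape is
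$$\Psi_\theta=\sigma R-\Gamma(U)\,V.$$
The second term lives in the tube $\mathcal U=\{U<\frac1{16}\}$ around the tree. It pulls forward along the hidden path, while $R$ pulls back everywhere else.

### E.2 Lemmas

Call a vertex *on* if its coordinate is at least $\frac14$.

**Lemma E.2. The Tube.** *Let $w\in\mathcal U$.*

1. *All coordinates lie in $(-\frac1{16},\frac{17}{16})$. The on vertices form a path from the root to a last vertex $\ell$, and the coordinates before $\ell$ exceed $\frac{15}{16}$.*
2. *The sum of $16(w(q)-v_\ell(q))^2$ over all nonroot $q$ other than $\ell$ and its children is at most $U(w)$.*
3. *We have $\mu_\ell=\tau(w(\ell))$ and, if $\ell$ is not the root, $\mu_{\pi\ell}=1-\tau(w(\ell))$. All other $\mu_p$ vanish. If $\mu_p\ne0$, then $\|w-v_p\|\le1$.*
4. *We have $\|\nabla U\|\ge2U$. If $\ell$ is the root, then $\langle\nabla U,w\rangle\ge0$.*

*Proof:* 1) Every term of $U$ is below $\frac1{16}$. This bounds the coordinates, forces the parent of an on vertex above $\frac{15}{16}$, and prevents two siblings from both being on.

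2) For each such $q$, we find a separate term of $U$ equal to $u(|w(q)-v_\ell(q)|)$. That term is below $\frac1{16}$, so it lies in the quadratic range of $u$.

- If $w(q)\notin[0,1]$, use $u(-w(q))$ or $u(w(q)-1)$.
- Otherwise, if $q\preceq\ell$, use the link term of its on child.
- Otherwise, if $\pi q$ is not on, use the link term of $q$.
- In the remaining case $q$ has an on sibling, and we use the sibling term.

3) The formulas follow from part 1. If $\mu_p\ne0$, part 2 gives $\|w-v_p\|^2\le\frac1{256}+\frac2{16}+\frac9{16}<1$.

4) Let $d(q)=w(q)$ if $w(q)<\frac14$, let $d(q)=w(q)-1$ if $w(q)>\frac34$, and let $d(q)=0$ otherwise. By part 2, $\|d\|\le1$. Along $d$, each factor $u(x)$ of $U$ has derivative $xu'(x)\ge0$, which equals $2u(x)$ when $u(x)<\frac14$. Every term has a factor below $\frac14$. Thus $\langle\nabla U,d\rangle\ge2U$. If $\ell$ is the root, then $d=w$. ■

**Lemma E.3. Stationary Points Reveal the Path.** *There is $c_3>0$ such that, for small $\sigma$, $\|\nabla\Psi_\theta(w)\|<c_3\sigma$ implies that $(\theta,3)$ is on and no other leaf is.*

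*Proof:* Outside $\mathcal U$, we have $\nabla\Psi_\theta=\sigma\nabla R$, whose norm is at least $\sigma c_2/2$ by (4). Inside, with $\chi=\Gamma(U)$,
$$\nabla\Psi_\theta=\sigma\nabla R-\chi\nabla V+32\sqrt\chi\,V\,\nabla U.\tag{5}$$
A point of the tube is of one of two kinds.

- *Edge point:* $w(\ell)\in(\frac14,\frac34)$. Locally $V=\tau(w(\ell))V_\ell+(1-\tau(w(\ell)))V_{\pi\ell}$, and $\partial_\ell U=0$.
- *Vertex point:* no coordinate lies in $(\frac14,\frac34)$. Let $p$ be the last vertex with $w(p)\ge\frac34$. Then $V=V_p$ and $\nabla V=\nabla V_p$.

In both cases $V\ge\frac18$ and $\|\nabla V\|\le C\sigma$. Lemma E.2 also gives $\sigma\|\nabla R\|\le C\sigma\sqrt K\le C\sqrt\sigma$, and $\partial_qR\le2$ for all $q$.

Call a nonroot vertex $q$ *retractable* if $w(q)\ge0$, $w(a(q))\ge\frac34$ and $\partial_qU\ge0$. Such a vertex has $\partial_qR\ge\gamma(\frac34-\frac2{16})\ge\gamma/2$. The following vertices are retractable:

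- At an edge point, the vertex $\ell$.
- At a vertex point, any child $q$ of $p$ with $w(q)\ge0$. Its only varying factor in $U$ is $u(w(q))$.
- At a vertex point, $p$ itself, if it is not the root and has no such child. Its only decreasing factor, $u(1-w(p))$, is then multiplied by zero.

Choose a small absolute $\zeta\le\frac1{64}$, and then take $\sigma$ small. There are three zones.

**a) Middle zone: $U\ge\zeta$ and $\chi\ge\zeta$.** By Lemma E.2, the last term of (5) has norm at least $8\zeta^{3/2}$. The other terms are $\mathcal O(\sqrt\sigma)$.

**b) Outer zone: $\chi<\zeta$.** A retractable $q$ gives $\partial_q\Psi_\theta\ge\sigma(\gamma/2-C\zeta)$. The list above supplies one unless $p$ is the root and both its children have negative coordinates. In that case $\ell$ is the root. As $U\ge\frac1{32}$, inequality (4) and Lemma E.2 give
$$\langle\nabla\Psi_\theta,w/\|w\|\rangle\ge\sigma(c_2/2-C\zeta).$$

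**c) Inner zone: $U<\zeta$, so that $\chi\ge\frac12$.** At an edge point,
$$\partial_\ell V=s_\ell+\tau'(w(\ell))\Big[\sum_{\pi q=\ell}w(q)s_q-(w(\pi\ell)-1)s_{\pi\ell}-w(\ell')s_{\ell'}\Big],$$
where the last term appears only if $\ell$ has a sibling $\ell'$. Every coefficient of a slope in the bracket has magnitude at most $\sqrt\zeta/4$. For $\pi\ell$ and $\ell'$, this is Lemma E.2. For the children, it follows from $U<\zeta$ and $u(1-w(\ell))=1$.

Hence $|\partial_\ell V-s_\ell|\le C\sqrt\zeta\,\sigma$. If $s_\ell=0$, then $\partial_\ell\Psi_\theta\ge\sigma\gamma/4$. If $s_\ell=8\sigma$, then $\partial_\ell\Psi_\theta\le-\sigma$.

At a vertex point, $\partial_qV=s_q$ for $q=p$ and for its children. If one of these vertices is retractable and off the hidden path, then $\partial_q\Psi_\theta\ge\sigma\gamma/2$. This always happens when $p$ is off the path.

Suppose it does not happen and $p\ne(\theta,3)$. Then $p$ is on the path and has a child $q$ on the path, and any other child has a negative coordinate. If $w(p)\ge1$, then $\partial_qU=-u'(-w(q))\le0$. If $w(p)<1$, then $p$ is not the root and $\partial_pU\le0$. In either case, the corresponding partial derivative of $\Psi_\theta$ is at most $2\sigma-4\sigma$.

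Only vertex points with $p=(\theta,3)$ remain. By Lemma E.2, no other leaf is on there. ■

### E.3 Split the Landscape between the Clients

**Localizing the penalty.** Fix a vertex $p$. Consider the link terms whose vertices $q,\pi q$ have different owners. In each, replace $u(w(q))$ by $1$ if $q\preceq p$, and replace $u(1-w(\pi q))$ by $1$ if $\pi q\not\preceq p$. Call the resulting penalty $U_p$.

We have $U_p\ge U$. By Lemma E.2, equality holds when $w\in\mathcal U$ and $\mu_p\ne0$. Hence $\mu_p\Gamma(U)=\mu_p\Gamma(U_p)$ everywhere.

A vertex with a child of a different owner has only one child. So at most one term of $U_p$ involves both clients, namely the link below $p$. Let $\omega_p\in\mathbb R^3$ list $w(p)$ and the coordinates of the children of $p$, padded with zeros. Then
$$\omega_p=\omega^1_p(w_1)+\omega^2_p(w_2),\qquad U_p=U^1_p(w_1)+U^2_p(w_2)+e_p\,u(\omega_{p,2})\,u(1-\omega_{p,1}),$$
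with $e_p\in\{0,1\}$. Each $U^m_p$ is nonnegative, has $C$-Lipschitz gradient, and vanishes at $v^m_p$, the block of $v_p$ owned by client $m$.

Next, $V_p$ is a linear combination of $\beta_{\pi p}$, $\beta_p$ and the values of $\beta$ at the children. The coefficients are $1-\omega_{p,1}$, $\omega_{p,1}-\omega_{p,2}-\omega_{p,3}$, $\omega_{p,2}$ and $\omega_{p,3}$. Therefore
$$\Gamma(U)V=\sum_{j=(p,r)}\beta_r\Lambda_j,\qquad\Lambda_j=\tilde\Lambda_j\big(\omega^1_p+\omega^2_p,\ U^1_p+U^2_p\big).\tag{6}$$
Here $r$ ranges over $p$ and its neighbors, and $\Lambda_j$ is $\mu_p\Gamma(U_p)$ times the coefficient of $\beta_r$. Each $\tilde\Lambda_j$ is one of eight fixed functions on $\mathbb R^4$ with locally Lipschitz gradient. The function $\Lambda_j$ does not depend on $\theta$, and it vanishes unless $\|w-v_p\|\le1$.

**The samples.** Join distinct indices $j=(p,r)$ and $j'=(p',r')$ if $\|v^m_p-v^m_{p'}\|\le7$ for some client $m$. Each client owns at least one of every three consecutive vertices on a branch. Joined indices are thus at bounded tree distance, and the graph has bounded degree.

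Color it properly with an absolute number $J$ of colors, so that indices of one color share the same $\tilde\Lambda$. Publicly assign $N_0=\lfloor N/J\rfloor$ samples to each color. The remaining samples have zero loss and zero embeddings.

Let $n=d_h-6$. By volume, the unit ball of $\mathbb R^{n+1}$ contains points $z(x)$, $x\in\mathcal X$, at mutual distance at least $\frac12$. For each sample $i$ and each $j=(p,r)$ of its color, draw independently
$$(X_{ij},Y_{ij})\sim P_{\beta_r}.$$
Call this input law $\mathbf P_\theta$. Client 1 receives the $X_{ij}$ and has the embedding
$$h_{1,i}(w_1)=\sum_{j=(p,r)}\rho_2(\|w_1-v^1_p\|)\,\Big[\rho_1(\|w_1-v^1_p\|),\ \omega^1_p,\ U^1_p,\ z(X_{ij})\Big]\in\mathbb R^{d_h}.$$
The sum runs over the color of $i$, so its terms have disjoint supports. Client 2 uses the analogous formula with the $Y_{ij}$.

On embeddings $[a,\omega,U,z]$ and $[a',\omega',U',z']$, the top model of this color is
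$$F=-aa'\,\tilde\Lambda(\omega+\omega',U+U')\sum_{x,y}g(x,y)\,\rho_1(10\|z-z(x)\|)\,\rho_1(10\|z'-z(y)\|).$$
We multiply $F$ by a smooth compactly supported function of the ten coordinates other than $z,z'$, equal to $1$ on their bounded range. The embeddings and top models then have values, first derivatives and Lipschitz constants of first derivatives bounded by absolute constants.

**The empirical objective.** Since $\rho_2=1$ wherever $\rho_1\ne0$,
$$f_i=-\sum_{j,j'}g(X_{ij},Y_{ij'})\,\Lambda_{jj'}.$$
The functions $\Lambda_{jj'}$ are public and have bounded gradients. Within one color, their supports are disjoint. Also $\Lambda_{jj}=\Lambda_j$, because both factors $\rho_1$ equal $1$ on the support of $\Lambda_j$.

The coefficient $g(X_{ij},Y_{ij'})$ has mean $\beta_r$ if $j=j'$, and mean $0$ otherwise. There are $2^{\mathcal O(K)}$ pairs $(j,j')$. By (6), Hoeffding's inequality and a union bound, $N\ge CK/\sigma^2$ ensures
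$$\sup_w\Big\|\nabla\Big(\sigma R+\frac1{N_0}\sum_if_i\Big)-\nabla\Psi_\theta\Big\|\le\frac{c_3\sigma}2\tag{7}$$
with probability at least $0.95$.

**Normalization.** The Hessian $I+\gamma\mathsf A$ of $R$ is block diagonal across the clients, with spectrum in $[\frac34,\frac54]$. A public affine change of variables in each block therefore turns $R$ into $\frac12\|w\|^2$ plus a constant. It changes derivatives by bounded factors.

Now replace each $h$ by $h/C_1$ and each $F$ by $F(C_1\,\cdot)/C_2$, for large absolute constants, and set $\lambda=\sigma N_0/(NC_2)$. Then B.2–B.4 hold for every realization of the inputs. So does B.1, once $|F|\le\frac12$. In the original variables, and up to an additive constant,
$$f=\frac{N_0}{NC_2}\Big(\sigma R+\frac1{N_0}\sum_if_i\Big),$$
where the $f_i$ are the losses before rescaling.

Take $\sigma=C_3\alpha$ with $C_3$ large. The hypothesis $N\ge C\alpha^{-3}$ then covers the requirement for (7). An $\alpha$-accurate protocol has $\|\nabla f(\hat w)\|<5\alpha$ with probability at least $0.96$. By (7) and Lemma E.3, client 1 can read $\theta$ from its output with probability at least $0.9$. Let it append its guess $\hat\theta$ to $\Pi$. The cost rises from $B$ to $B+K$.

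For $M>2$, give the other clients zero embeddings. Client 1 can simulate every party that has no private input. For $M=1$, the server takes the role of client 2, with $F_i(w_0,h)=F(h,h_{2,i}(w_0))$ and a larger $C_2$.

### E.4 Bound the Information about the Path

**A second path.** Draw $\theta$ uniformly, and draw $t$ uniformly from $\{1,\dots,K\}$. Let $\theta'$ agree with $\theta$ before position $t$, differ at $t$, and be uniform afterwards. The pair $(\theta,\theta')$ is exchangeable.

Let $\mathbf Q_{\theta,\theta'}$ be the input law with biases $\max\{\beta^\theta_r,\beta^{\theta'}_r\}$. It is symmetric in two distinct strings. So under it, $\hat\theta=\theta$ has average probability at most $\frac12$. The Pinsker and Jensen inequalities give
$$\mathbb E\,\mathrm{KL}\big((\mathbf P_\theta)_\Pi\,\big\|\,(\mathbf Q_{\theta,\theta'})_\Pi\big)\ge0.32.\tag{8}$$

Let $q_1,q_2,\dots$ be the successive vertices on the path of $\theta'$ after it leaves the path of $\theta$. In passing from $\mathbf P_\theta$ to $\mathbf Q_{\theta,\theta'}$, the bias at $r$ grows by $8\sigma$ for each $l$ with $q_l\preceq r$.

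**A decomposition that does not depend on the second path.** For $1\le l\le3K$, put
$$b_l=\min\{b_*,64\sigma l^2\},\qquad p_l=8\sigma/b_l.$$
Then $\sum_lp_l\le24K\sigma/b_*+\pi^2/48<\frac13$.

Assign each pair $e=(i,j)$, with $j=(p,r)$, independently to group $l$ with probability $p_l$, and to group $0$ otherwise. In group $l\ge1$, draw it with bias $-b_l$. In group $0$, draw it with bias
$$\frac{\beta^\theta_r+24K\sigma}{1-\sum_lp_l}\in[0,1].$$
Since $P_b$ is affine in $b$, this produces $\mathbf P_\theta$.

Let $S$ consist, for each $l$ for which $q_l$ exists, of the pairs in group $l$ with $q_l\preceq r$. Since $p_lb_l=8\sigma$, resetting the biases in $S$ to zero produces $\mathbf Q_{\theta,\theta'}$. Order each group by a depth-first order of the vertices $r$. Subtrees are intervals in this order, so $S$ meets each group in an interval.

**Combine the bounds.** Condition on $\theta$ and the groups. The quantities $\iota_e$ of Section C.2 are now fixed, and do not depend on $(t,\theta')$.

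For a pair in group $l$ to belong to $S$, the position $t$ must be the one at which its vertex $r$ leaves the path of $\theta$. The next $\lceil l/3\rceil-1$ bits of $\theta'$ must also match those of $r$. Hence $\Pr[e\in S]\le2^{1-l/3}/K$. It follows that
$$0.32\overset{1)}\le\frac{2C_0}{n+1}\,\mathbb E\sum_{e\in S}b_e^2\iota_e\overset{2)}\le\frac{2C_0}{n+1}\sum_{l\ge1}(64\sigma l^2)^2\,\frac{2^{1-l/3}}K\cdot2(B+K)\le\frac{C\sigma^2(B+K)}{(n+1)K},$$
where 1) applies (8), the convexity of KL in the group assignment, and Lemma C.3, and 2) applies the probability bound and (2).

Thus $B+K\ge c(d_h-5)K/\sigma^2$. We have $K=\Theta(1/\sigma)$, $\sigma=\Theta(\alpha)$ and $d_h-5\ge d_h/6$. For small $\alpha$, this gives $B\ge c\,d_h/\alpha^3$ and proves Theorem E.1. ■

### E.5 Scope of the Results

Theorems D.2 and E.1 match up to a factor $\mathcal O(M)$. They do not determine the dependence on a growing number of clients, or the cost for small datasets or small parameter dimension. The lower bounds are worst-case statements, and particular architectures may be cheaper. Theorem C.4 does not apply to computational privacy or to protocols with a trusted setup, and we do not claim that its exponent is sharp.
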